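\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Hubs}{\mathsf H}
\newcommand{\Joints}{\mathsf J}
\newcommand{\Links}{\mathsf L}
\newcommand{\Tw}{\mathrm{Twist}}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}

\begin{document}

\title{Quantum lower bound for graph size estimation\\ from unsorted adjacency lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider quantum algorithms that explore an unknown undirected graph from a root, through a black box that returns the $i^{\rm th}$ neighbor of a vertex. The neighbors may be listed in any order. On bipartite graphs with at most $T$ edges, depth $n$ and maximum degree $d$, the DAG size estimation algorithm of Ambainis and Kokainis counts the edges to a factor $1\pm\delta$ with $O(d\sqrt{nT}/\delta^{1.5})$ such queries.

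We prove that $\Omega(\sqrt{nTd/\delta}\,/\log^{3/2}d)$ queries are necessary, provided that $\delta\le 1/8$, $n\ge K\log T$ and $K\le d\le(\delta T/n)^{1/7}$ for an absolute constant $K$. We also show the following.
\begin{itemize}
\item
$O(\sqrt{nTd/\delta})$ queries always suffice. In the range above, this determines the query complexity in all four parameters, up to a factor $\log^{3/2}d$.
\item
If the degree is unrestricted, size estimation and $st$-connectivity need $\tilde\Omega(T^{4/7})$ queries even at constant depth. For bipartite graphs of constant depth with sorted lists, $\tilde O(\sqrt T)$ queries suffice. Thus the order of the lists decides whether there is a quadratic speedup.
\item
These lower bounds require that the black box does not tell parents from children. The DAG model of Ambainis and Kokainis provides that information, although their algorithm does not use it. With it, $O(\sqrt{nT\log d/\delta})$ queries suffice.
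\end{itemize}
\end{abstract}

\section{Introduction}

Quantum walks speed up the exploration of graphs whose structure is not known in advance. Belovs \cite{Bel13} showed that, in a graph with $T$ edges, a marked vertex within distance $n$ of the root can be detected in $O(\sqrt{nT})$ steps of a walk. Montanaro \cite{Mon} turned this into a speedup for backtracking. Ambainis and Kokainis \cite{AK} showed that a walk can also count: $O(\sqrt{nT}/\delta^{1.5})$ steps give the number of edges to a factor $1\pm\delta$. They state this for layered directed acyclic graphs (DAGs). Their walk ignores the directions of the edges, so it applies to every connected bipartite graph.

A step of a walk is not a single query, however. To move coherently from $u$ to its $i^{\rm th}$ neighbor $v$, the walk has to erase $i$, which amounts to locating $v$ in the list of $u$. In \cite{AK} the whole list is read, and this puts the maximum degree $d$ into the query complexity. Quantum search lowers the cost of a step to about $\sqrt d$ \cite{CMB}. Binary search lowers it to $O(\log d)$ if the lists are sorted \cite{AJPW}. But the lists of an implicitly given graph need not be sorted: a move generator orders its output by moves, not by the resulting positions.

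Erasing an index is known to cost $\Omega(\sqrt d)$ queries when it is posed as a state generation problem of its own \cite{AMRR}. This does not give the same overhead for counting or searching. An algorithm for these tasks need not perform a walk, and with $\sqrt T$ queries it can afford a lot of preprocessing. The earlier lower bounds that we know of come from search on a bundle of paths, as in \cite{AA}. They give $\Omega(\sqrt{nT})$ and do not grow with the degree.

In this paper, we show that the overhead $\sqrt d$ belongs to the problems themselves.

{\bf Lower bound for size estimation.} Every quantum algorithm that uses unsorted neighbor lists needs $\Omega(\sqrt{nTd/\delta}/\log^{3/2}d)$ queries, even on bipartite graphs. This holds if $\delta\le1/8$, $n\ge K\log T$ and $K\le d\le(\delta T/n)^{1/7}$, for a constant $K$. The same bound, with constant $\delta$, holds for detecting a marked vertex. If the degree is unrestricted, we obtain $\tilde\Omega(T^{4/7})$ at constant depth.\footnote{$\tilde O$ and $\tilde\Omega$ hide powers of $\log T$. Section \ref{sec:results} gives the exact statements.}

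For search, a path certifies a positive instance and $O(T)$ queries certify a negative one. So these bounds lie beyond the certificate barrier for the adversary method with positive weights \cite{SS}. We define an adversary matrix on the records of Zhandry's compressed oracle \cite{Zha}. Its weights decrease linearly with the size of the record, as in \cite{BS,BR14}. Related uses of compressed oracles for planted instances appear in \cite{Bel26,CGZ}. The new idea is that an unsorted list makes the record remember the \emph{direction} in which each edge was explored. The signs of our weights are determined by these directions.

{\bf Matching upper bound.} For all values of the parameters, $O(\sqrt{nTd/\delta})$ queries suffice. This is a bound on queries only; we make no claim about time. The proof adapts the span program for connectivity \cite{BRe}. It also uses the idea of a growing set of samples from \cite{Ape} and \cite[Proposition 11]{BR20}.

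{\bf Graphs with directions.} Formally, the model of \cite{AK} lists the parents and the children of a vertex separately. Our lower bounds do not hold in that model: by reverse search \cite{AF}, the factor $\sqrt d$ drops to at most $\sqrt{\log d}$. So the factor $d$ in \cite{AK} can be nearly removed by using the directions, and it can be reduced only to about $\sqrt d$ without them.

\section{Preliminaries}

\subsection{Setting}

Vertices have labels from a known finite set. A connected simple undirected graph $\G$ is accessed as follows.
\begin{itemize}
\item The label of the root $r$ is known.
\item A \emph{degree query} returns the degree of a given vertex.
\item A \emph{neighbor query} $(v,i)$ returns the $i^{\rm th}$ neighbor $x(v,i)$ of $v$, or $\bot$ if $i$ exceeds the degree. Each list has a fixed but arbitrary order.
\end{itemize}
Queries can be made in superposition. Our upper bound allows arbitrary fixed answers on labels outside $\G$. In our lower bounds, the black box describes a simple graph on all labels, and $\G$ is the component of $r$.

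The \emph{depth} of $\G$ is the largest distance of a vertex from $r$. If $\G$ is bipartite, directing each edge away from $r$ gives a layered DAG in the sense of \cite{AK}. The algorithm of \cite{AK} only uses the union of the incoming and the outgoing list of each vertex, so it runs in our setting.

\subsection{Notation}

We write $T$ for the number of edges of $\G$. The numbers $n\ge1$ and $d\ge2$ are known upper bounds on the depth and on the degree. We let $[k]=\{1,\dots,k\}$, and $\ind{\cdot}$ is the indicator of a condition. Logarithms are binary. $Q(F)$ is the quantum query complexity of $F$ with error $1/3$.

\subsection{Adversary bounds}

We use three known results. They concern partial functions with values in $\{0,1\}$, defined on strings over a finite alphabet.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] {\rm\cite{HLS,Rei,LMRSS}} Let $\Gamma$ range over nonzero real matrices with rows $x\in F^{-1}(1)$ and columns $x'\in F^{-1}(0)$. For a position $p$, let $\Gamma^{(p)}$ be $\Gamma$ with all entries having $x(p)=x'(p)$ set to zero. Then $Q(F)=\Theta(\max_\Gamma \nrm\Gamma/\max_p\nrm{\Gamma^{(p)}})$.
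\item[(b)] {\rm\cite{HLS,LMRSS,Kim}} Let $F$ have Boolean inputs, and let $F\circ g$ be obtained by substituting independent copies of $g$ for them. Then $Q(F\circ g)=\Omega(Q(F)Q(g))$.\footnote{The case of $g$ over a large alphabet follows from the Boolean case. Replace each symbol by its Hadamard codeword; a phase query to the symbol is then a phase query to one bit.}
\item[(c)] {\rm\cite{Amb}} Suppose that a relation between $F^{-1}(0)$ and $F^{-1}(1)$ gives each $0$-input at least $m_0$ partners and each $1$-input at least $m_1$ partners. Suppose that, for each input and each position, at most one partner differs from the input at that position. Then $Q(F)=\Omega(\sqrt{m_0m_1})$.
\end{enumerate}
\end{theorem}

\section{Results and constructions}\label{sec:results}

\subsection{Results on estimating sizes of graphs}

We study the task of \cite{AK} in the setting above.

{\bf Graph size estimation.} We are given access to $\G$, an integer $T_0\ge1$ and $\delta\in(0,1)$. An output $\hat T$ is correct if $|\hat T-T|\le\delta T$. The output ``more than $T_0$ edges'' is correct if $(1+\delta)T>T_0$. An algorithm must be correct with probability at least $2/3$.

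\begin{theorem}\label{thm:lower}
There is a constant $K$ with the following property. If
\[ \delta\le\frac18,\qquad n\ge K\log T_0,\qquad K\le d\le\Big(\frac{\delta T_0}{n}\Big)^{1/7}, \]
then graph size estimation requires
\[ \Omega\left(\frac{1}{\log^{3/2}d}\sqrt{\frac{nT_0d}{\delta}}\right) \]
quantum queries, even if $\G$ is promised to be bipartite with at most $T_0$ edges. With $\delta=1/8$, the same statement holds for deciding whether $\G$ contains a vertex from a known set of marked labels.
\end{theorem}

\begin{theorem}\label{thm:47}
Consider bipartite graphs of unrestricted degree with at most $T_0$ edges and depth at most $200$. Graph size estimation with $\delta=1/4$ requires $\Omega(T_0^{4/7}/\log^{15/14}T_0)$ quantum queries. So does deciding whether a given label is connected to the root.
\end{theorem}

{\bf Note.} With sorted lists, both tasks of Theorem \ref{thm:47} take $\tilde O(\sqrt{T_0})$ queries. This follows from \cite{AK} and \cite{Bel13}, with the steps of the walk implemented as in \cite[Lemma 3.3]{AJPW}.

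\begin{theorem}\label{thm:upper}
For all $n,d,T_0,\delta$, graph size estimation can be solved with $O(\sqrt{nT_0d/\delta})$ quantum queries.
\end{theorem}

Theorems \ref{thm:47} and \ref{thm:lower} are derived in Sections \ref{sec:switch} and \ref{sec:network} from a lower bound for one basic problem, which we define next. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}.

\subsection{The twisted link problem}

Let $k$ be a sufficiently large even integer, $m=k^6$ and $M=mk=k^7$. We have a set $\Hubs$ of $m$ \emph{hubs}, a set $\Joints$ of $M/2$ \emph{joints} and the set $\Links=\Joints\times[2]$ of $M$ \emph{links}. The first coordinate of a link $e$ is its joint $u_e$.

An input assigns to each link $e$ a hub $\nu_e\in\Hubs$, a \emph{port} $\xi_e\in[k]$ and a \emph{sign} $y_e\in\{0,1\}$. We think of $e$ as an edge from $u_e$ that is plugged into port $\xi_e$ of $\nu_e$. There are two kinds of queries.
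\begin{itemize}
\item A \emph{link query} $e$ returns $(\nu_e,y_e)$. It does not return $\xi_e$.
\item A \emph{port query} $(v,i)$ returns the set $B(v,i)=\{e:\nu_e=v,\ \xi_e=i\}$, as a string in $\{0,1\}^{\Links}$.
\end{itemize}
In the distribution $\mathcal D_0$, all $\nu_e$ and $\xi_e$ and a function $h:\Hubs\cup\Joints\to\{0,1\}$ are chosen uniformly and independently, and
\[ y_e=h(u_e)\oplus h(\nu_e). \]
For a link $f$, the distribution $\mathcal D_f$ is the same, except that $y_f$ is flipped. We then say that $f$ is \emph{twisted}. The next lemma is the main technical result of the paper.

\begin{lemma}\label{lem:main}
Suppose that a quantum algorithm accepts with probability at most $1/9$ under $\mathcal D_0$ and with probability at least $8/9$ under every $\mathcal D_f$. Then it makes $\Omega(k^4/\sqrt{\log k})$ queries.
\end{lemma}

\begin{proof}
See Section \ref{sec:analysis}.
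\end{proof}

Let $b=\lceil 8\log k\rceil$, and fix a partition of $\Joints$ into two equal halves. Each half defines a multigraph on $\Hubs$, in which a joint is an edge between the hubs of its two links. We call an input \emph{good} if all sets $B(v,i)$ have size at most $b$ and both multigraphs have diameter at most $24$.

\begin{lemma}\label{lem:good}
Under each of the distributions, the input is good with probability $1-o(1)$ as $k\to\infty$. Moreover, $\Lambda:=\mathbb E\max_{v,i}|B(v,i)|=O(\log k)$.
\end{lemma}

\begin{proof}
See Section \ref{sec:good}.
\end{proof}

Let $\Tw_k$ be the partial function that is $0$ on good inputs in the support of $\mathcal D_0$ and $1$ on good inputs in the support of some $\mathcal D_f$. These sets are disjoint. Indeed, in a good input every link $f$ lies on a cycle, and the signs on this cycle have even sum under $\mathcal D_0$ and odd sum under $\mathcal D_f$. An algorithm for $\Tw_k$ with error $1/10$ satisfies the hypothesis of Lemma \ref{lem:main} for large $k$. Hence
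\begin{equation}\label{eq:twist}
Q(\Tw_k)=\Omega\big(k^4/\sqrt{\log k}\big).
\end{equation}

\subsection{Outline of the analysis}

Note that $k^4=\sqrt{Mk}$. So Lemma \ref{lem:main} says that the cost $\sqrt M$ of searching for $f$ is multiplied by the cost $\sqrt k$ of finding a port. The ideas of the proof are as follows.
\begin{enumerate}
\item We keep the input in superposition, with $h$ in the Fourier basis. Reading $y_e$ then toggles a \emph{charge} at both ends of $e$. The computations under $\mathcal D_0$ and $\mathcal D_f$ differ by a factor $-1$ for each reading of $y_f$.
\item We try to recover this factor from a \emph{record} of the links that the algorithm currently knows. If the record is a forest and nothing was forgotten, the factor is the parity of the charge on either side of $f$.
\item A quantum walk defeats this rule. It learns a link from one end and forgets it from the other, so that a charge travels without a trace. The two sides of $f$ then disagree, and we need the side \emph{towards which} $f$ was explored.
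\item The ports supply this information. A link explored from its hub has a known port, while a link explored from its joint has a port in uniform superposition. One query converts between the two states only with amplitude $O(1/\sqrt k)$.
\item This amplitude is larger if many links at one hub have unknown ports. Also, the algorithm may close cycles or merge trees. We deal with the first issue in the rule for directing links, and with the second by fading out links that have many vertices ahead of them.
\end{enumerate}

\subsection{Switches}\label{sec:switch}

We now turn inputs of $\Tw_k$ into graphs. Let $W=M(b+1)$.

\begin{lemma}\label{lem:switch}
For each $z$ in the domain of $\Tw_k$ there is a simple bipartite graph $\mathcal S(z)$ with $2W$ edges and degree at most $kb$. Its labels, its bipartition and two \emph{terminals} on the same side do not depend on $z$. Moreover:
\begin{enumerate}
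\item A degree or neighbor query to $\mathcal S(z)$ can be simulated by $O(1)$ queries to $z$.
\item If $\Tw_k(z)=0$, the terminals lie in different components, with $W$ edges each.
\item If $\Tw_k(z)=1$, the terminals lie in one component with $2W$ edges.
\item Every component has diameter at most $200$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the double cover defined by the signs. Take two copies $(w,0),(w,1)$ of each $w\in\Hubs\cup\Joints\cup\Links$. For each link $e$ and each $a\in\{0,1\}$, join $(e,a)$ to $(u_e,a)$ and to $(\nu_e,a\oplus y_e)$, and list its two neighbors in this order. The terminals are the two copies of a fixed hub.

The list of a hub copy $(v,a)$ has $kb$ positions $(i,j)\in[k]\times[b]$. If $j\le|B(v,i)|$, this position holds $(e,a\oplus y_e)$, where $e$ is the $j^{\rm th}$ element of $B(v,i)$ in a fixed order on $\Links$. Otherwise it holds a new leaf with label $(v,a,i,j)$. Unused leaf labels are isolated vertices. This gives the first claim. Hubs and joints form one side of the graph, and links and leaves form the other. There are $2Mb$ edges at hubs and $2M$ edges at joints.

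For $\sigma\in\{0,1\}$, let \emph{sheet} $\sigma$ consist of the vertices $(w,h(w)\oplus\sigma)$ with $w\in\Hubs\cup\Joints$, the vertices $(e,h(u_e)\oplus\sigma)$, and the leaves at its hubs. An edge joins different sheets if and only if it joins a copy of a twisted link to a hub. One of the two halves of $\Joints$ has no twisted link, so any two hubs of the same sheet are within distance $4\cdot24=96$. Every non-isolated vertex is within distance $2$ of a hub.

If no link is twisted, the sheets are therefore two isomorphic components, each containing one terminal. If $f$ is twisted, a path of length $4$ through a copy of $u_f$ joins hubs of different sheets. In both cases the diameter is at most $2+96+4+96+2=200$.
\end{proof}

We call $\mathcal S(z)$ a \emph{switch}. It is \emph{closed} if $\Tw_k(z)=1$ and \emph{open} otherwise.

\begin{proof}[Proof of Theorem \ref{thm:47}]
Take the largest even $k$ with $4W\le T_0$, so that $k^7=\Theta(T_0/\log T_0)$. Root a switch at one of its terminals. Then $T\in\{W,2W\}$, and a correct estimate with $\delta=1/4$ determines $\Tw_k(z)$. So does the answer to whether the other terminal is connected to the root. The bound follows from \eqref{eq:twist}.
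\end{proof}

\subsection{Networks of switches}\label{sec:network}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We combine the two-rail graph for parity \cite{DHHM} with a bundle of paths \cite{AA}. Let $k$ be the largest even integer with $kb+1\le d$. If $K$ is large, then $k=\Theta(d/\log d)$ and $W\le d^7/20$. Set
\[ \ell=\lfloor n/808\rfloor,\qquad s=\lfloor 1/(8\delta)\rfloor,\qquad Y=\lceil\delta T_0\rceil, \]
and let $N$ be the largest power of two with $N\le T_0/(40\ell W)$. The assumption $\delta T_0\ge nd^7$ gives $N\ge 1/(4\delta)\ge 2s$.

{\bf Construction.} There are $N$ \emph{legs}. Leg $i$ has \emph{rail vertices} $(i,j,a)$ for $0\le j\le\ell$ and $a\in\{0,1\}$. For each $j\in[\ell]$ and $a,a'\in\{0,1\}$ it has a switch, with one terminal joined by an edge to $(i,j-1,a)$ and the other to $(i,j,a')$. Each switch has its own input. The vertices $(i,0,0)$ are the leaves of a complete binary tree with root $r$. Each vertex $(i,\ell,1)$ is the root of a fixed balanced binary tree with $Y$ edges. The graph is bipartite and has degree at most $d$. A query to it takes $O(1)$ queries to the inputs of the switches.

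We promise that there are bits $x_{i,j}$ such that the switch $(i,j,a,a')$ is closed exactly when $a\oplus a'=x_{i,j}$. Leg $i$ is \emph{odd} if $\bigoplus_j x_{i,j}=1$. We also promise that the number of odd legs is $s-1$ or $s$. Let $F$ be the partial function of the $4N\ell$ switch states that tells these two cases apart.

{\bf Correctness.} The rail vertex $(i,j,a)$ is connected to $r$ if and only if $a=x_{i,1}\oplus\dots\oplus x_{i,j}$. For each $i$ and $j$, the component of $r$ contains one closed switch and one half of each of the two open switches. With the attaching edges, these give $4(W+1)$ edges. So
\[ T=2N-2+4N\ell(W+1)+Y\cdot(\text{number of odd legs})\le 10N\ell W+sY\le T_0/2 . \]
The depth is at most $202(\ell+1)+2\log T_0\le n$. The output ``more than $T_0$ edges'' is never correct. The two possible values of $T$ have a sum less than $T_0$ and differ by $Y\ge\delta T_0$, so no estimate is correct for both. Hence graph size estimation computes $F\circ\Tw_k$. If $\delta=1/8$, then $s=1$, and searching for the labels $(i,\ell,1)$ computes the same function.

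{\bf Query complexity.} Relate two inputs of $F$ with different values if they differ in one bit $x_{i,j}$. An input with $s-1$ odd legs has $(N-s+1)\ell$ partners, and an input with $s$ odd legs has $s\ell$ partners. At most one partner differs from a given input at a given switch. By Theorem \ref{thm:known}(c), $Q(F)=\Omega(\ell\sqrt{Ns})$. Since $N=\Theta(T_0/(\ell k^7\log k))$, Theorem \ref{thm:known}(b) and \eqref{eq:twist} give
\[ Q(F\circ\Tw_k)=\Omega\left(\ell\sqrt{Ns}\,\frac{k^4}{\sqrt{\log k}}\right)
=\Omega\left(\frac{\sqrt{\ell T_0sk}}{\log k}\right)
=\Omega\left(\frac{\sqrt{nT_0d/\delta}}{\log^{3/2}d}\right).\qedhere \]
\end{proof}

\subsection{Graphs with directions}

In the DAG model of \cite{AK}, the graph is layered, every vertex is reachable from $r$ by a directed path, and each vertex has separate lists of parents and children, whose lengths can be queried.

\begin{corollary}\label{cor:dag}
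In this model, size estimation can be solved with $O(\sqrt{nT_0\log d/\delta})$ quantum queries.
\end{corollary}

\begin{proof}
We build a tree with a root $*$ and one node $(u,i)$ for the $i^{\rm th}$ outgoing edge of each vertex $u$. The child of $*$ is $(r,1)$. The children of $(u,i)$ are $(u,2i)$, $(u,2i+1)$ and possibly $(w,1)$. The last one is included if $w$ is the $i^{\rm th}$ child of $u$ and $u$ is the first parent of $w$. Nodes that do not exist are omitted.

This tree has $T$ edges, degree at most $4$ and depth at most $n(1+\log d)$. Label each node by its whole path from $*$. Then its parent is known without queries, and its children are found with $O(1)$ queries. Now apply Theorem \ref{thm:upper}, which does not depend on the answers at invalid labels.
\end{proof}

\section{Proof of Lemma \ref{lem:good}}\label{sec:good}

Each link falls into a given set $B(v,i)$ with probability $1/M$. Hence $\Pr[|B(v,i)|\ge j]\le 1/j!\le 2^{1-j}$. There are $M$ such sets, so the largest one has size at least $j$ with probability at most $2^{1-j}M$. This gives $\Lambda=O(\log k)$. For $j=b+1$ the probability is at most $1/k$.

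Each of the two multigraphs has $mk/4$ independent edges with uniformly random ends. Fix $S\subseteq S'\subseteq\Hubs$ with $|S|=s\ge1$ and $|S'|\le\min(\sqrt k\,s,m/2)$. One edge joins $S$ to $\Hubs\setminus S'$ with probability at least $s/m$. So, with probability at most $e^{-sk/4}$, no edge does. There are at most $m^{(1+\sqrt k)s}$ such pairs $S,S'$, and
\[ \sum_{s\ge1}\big(m^{1+\sqrt k}e^{-k/4}\big)^s=o(1). \]
Thus, with probability $1-o(1)$, every nonempty $S$ together with its neighbors has more than $\min(\sqrt k\,|S|,m/2)$ elements. Since $m=(\sqrt k)^{12}$, every ball of radius $12$ then contains more than half of the hubs, and any two such balls meet. \qed

\section{Analysis of the twisted link problem}\label{sec:analysis}

In this section we prove Lemma \ref{lem:main}. We assume $k\ge16$ and set $\varepsilon=36/k$.

\subsection{Records}

All of our distributions are generated by the same uniformly random variables $\nu,\xi,h$. We keep these variables in uniform superposition in an input register, which the queries use as a control.

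The function $h$ is described in the Fourier basis $\ket\mu$, $\mu\subseteq\Hubs\cup\Joints$. Initially $\mu=\emptyset$. Multiplication by $(-1)^{h(w)}$ toggles the membership of $w$ in $\mu$. We call the elements of $\mu$ \emph{charged}.

The pair $(\nu_e,\xi_e)$ is held in $\X_e=\mathbb C^{\Hubs}\otimes\mathbb C^k$. Let $\ket o$ be the uniform superposition in $\mathbb C^k$, and let $\ket g=m^{-1/2}\sum_v\ket v\ket o$ be the initial state of $\X_e$. Following \cite{Zha}, we add a new basis vector $\ket\bot$ and use the isometry
\[ C_e=\ket\bot\bra g+\big(I-\ket g\bra g\big):\ \X_e\to\mathbb C\ket\bot\oplus\X_e . \]
Let $C$ apply $C_e$ to every link. We split $\mathbb C\ket\bot\oplus\X_e$ into orthogonal subspaces, which we call the \emph{states} of the link:
\begin{itemize}
\item \emph{absent}: the span of $\ket\bot$;
\item \emph{loose at $v$}, for each hub $v$: the span of $\ket v\ket o$;
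\item \emph{pinned at $v$}, for each hub $v$: the vectors $\ket v\ket\phi$ with $\ket\phi\perp\ket o$.
\end{itemize}
A link is \emph{present at $v$} if it is loose or pinned at $v$.

A \emph{record} $c$ consists of a state $c_e$ for each link $e$ and a set $\mu$ of charged vertices. Let $\Pi_c$ be the corresponding projector. These projectors are orthogonal and sum to the identity. We identify a function $A$ on records with the operator $\sum_cA(c)\Pi_c$. We write $c_{-e}$ for the record without the state of $e$. The records $c[e\circ v]$ and $c[e\bullet v]$ are obtained from $c$ by resetting $e$ to be loose at $v$ and pinned at $v$, respectively.

The multigraph $G_c$ has vertex set $\Hubs\cup\Joints$, and each link $e$ present at $v$ is an edge between $u_e$ and $v$. Two parallel links count as a cycle. The size $|c|$ is the number of present links plus $|\mu|$. A vertex is \emph{fresh} if it is isolated in $G_c$ and not charged. At most $|c|$ hubs and at most $|c|$ joints are not fresh.

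\subsection{Weights}

Let $f$ be present at $v$. The \emph{head} of $f$ is $v$ if $f$ is loose and no other link is loose at $v$. In all other cases, the head of $f$ is $u_f$. Let $S_f$ be the vertex set of the component of $G_c-f$ that contains the head. We call $f$ \emph{active} if it is present, lies on no cycle and has $|S_f|\le k$. Define
\[ \beta_f(c)=\begin{cases}
1 & \text{if $f$ is absent},\\[2pt]
(-1)^{|\mu\cap S_f|}\left(1-\frac{|S_f|-1}{k}\right) & \text{if $f$ is active},\\[2pt]
0 & \text{otherwise},
\end{cases} \]
and
\[ \gamma(c)=\max\{0,\,1-|c|/k^4\},\qquad \alpha_f(c)=\gamma(c)\beta_f(c). \]
We regard $\alpha(c)$ and $\beta(c)$ as vectors in $[-1,1]^{\Links}$ with the Euclidean norm.

\begin{lemma}\label{lem:few}
For every record and every vertex $w$, at most $k$ active links $f$ have $w\in S_f$.
\end{lemma}

\begin{proof}
Among these links, choose $f_0$ with $|S_{f_0}|$ largest, and let $f$ be another one. Suppose that $f$ does not have both ends in $S_{f_0}$. Then $S_{f_0}$, together with the other end of $f_0$, is connected in $G_c-f$. This set contains $w$, so it is contained in $S_f$, contrary to the choice of $f_0$. Hence all the other links lie inside $S_{f_0}$. None of them is on a cycle, so there are at most $k-1$ of them.
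\end{proof}

\begin{lemma}\label{lem:beta}
Let $c$ be a record and let $v$ be a hub.
\begin{enumerate}
\item[(a)] If $e$ is absent and $c'$ is $c[e\circ v]$ or $c[e\bullet v]$, then $\nrm{\beta(c')-\beta(c)}^2\le16k$.
\item[(b)] If, in addition, $c'=c[e\circ v]$ with $v$ fresh in $c$, or $c'=c[e\bullet v]$ with $u_e$ fresh in $c$, then $\nrm{\beta(c')-\beta(c)}^2\le1/k$.
\item[(c)] $\sum_{e\text{ loose at }v}\nrm{\beta(c[e\bullet v])-\beta(c)}^2\le8$.
\item[(d)] If $e$ is present at $v$ and $c'$ is obtained by toggling the charges of $u_e$ and $v$, then $\beta_f(c')=(-1)^{\ind{f=e}}\beta_f(c)$ for all $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding $e$ changes the head of at most one other link, namely the only loose link at $v$, if there is such a link. Consider a present link $f$ whose head does not change. If $f$ is not active in $c$, it is not active in $c'$, because cycles persist and $S_f$ can only grow. If $f$ is active and $S_f$ contains neither $u_e$ nor $v$, then $S_f$ does not change and $f$ stays active. By Lemma \ref{lem:few}, at most $2k+2$ coordinates of $\beta$ change, including $e$. Each changes by at most $2$.

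(b) Let $w$ be the end of $e$ that is assumed to be fresh, and let $w'$ be the other end. In both cases the head of $e$ is $w$, no other head changes, and no cycle is created. We have $S_e=\{w\}$ and $w\notin\mu$, so $\beta_e(c')=1=\beta_e(c)$. For another present link $f$, the set $S_f$ changes only if it contains $w'$, and then it gains the uncharged vertex $w$. By Lemma \ref{lem:few}, at most $k$ coordinates change, each by $1/k$.

(c) Pinning a loose link changes neither $G_c$ nor $\mu$. If at least three links are loose at $v$, it changes no head either, and the sum is zero. Otherwise the sum has at most two terms. In each term exactly one head changes, so the term is at most $4$.

(d) For $f\neq e$, the vertices $u_e$ and $v$ are adjacent in $G_c-f$. So $S_f$ contains both or neither. If $e$ is active, then $S_e$ contains exactly one of them. If $e$ is not active, then $\beta_e=0$ in both records.
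\end{proof}

The next lemma contains everything about the weights that the analysis of the queries will use.

\begin{lemma}\label{lem:alpha}
Let $c$ be a record.
\begin{enumerate}
\item[(a)] If $e$ is absent, then $\frac1m\sum_{v}\nrm{\alpha(c[e\circ v])-\alpha(c)}^2\le\varepsilon$.
\item[(b)] For every hub $v$,
\[ \frac1M\sum_{e\in\Links}\nrm{\alpha(c[e\bullet v])-\alpha(c)}^2+\frac1k\sum_{e\text{ loose at }v}\nrm{\alpha(c[e\bullet v])-\alpha(c)}^2\le\varepsilon . \]
\item[(c)] For $e$ and $c'$ as in Lemma \ref{lem:beta}(d), $\sum_f\big(\alpha_f(c')-(-1)^{\ind{f=e}}\alpha_f(c)\big)^2\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\alpha(c')-\alpha(c)=(\gamma(c')-\gamma(c))\beta(c')+\gamma(c)(\beta(c')-\beta(c))$ and $M/k^8=1/k$. So, if the sizes of $c$ and $c'$ differ by at most $1$,
\[ \nrm{\alpha(c')-\alpha(c)}^2\le\frac2k+2\gamma(c)^2\nrm{\beta(c')-\beta(c)}^2 . \]
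The last term vanishes unless $|c|<k^4$. In that case fewer than $k^4$ hubs are not fresh, and fewer than $2k^4$ links have a joint that is not fresh.

(a) By Lemma \ref{lem:beta}(a,b), the average is at most
\[ \frac2k+2\left(\frac1k+\frac{k^4}{m}\cdot16k\right)=\frac{36}k . \]

(b) If $u_e$ is fresh, then $e$ is absent and Lemma \ref{lem:beta}(b) applies. Otherwise we pass from $c$ to $c[e\bullet v]$ by deleting $e$, if it is present, and inserting it again. By Lemma \ref{lem:beta}(a), the squared change of $\beta$ is at most $64k$. So the first term is at most
\[ \frac2k+2\left(\frac1k+\frac{2k^4}{M}\cdot64k\right)=\frac4k+\frac{256}{k^2}\le\frac{20}k . \]
In the second term $\gamma$ does not change, so this term is at most $8/k$ by Lemma \ref{lem:beta}(c).

(c) By Lemma \ref{lem:beta}(d), the sum is at most $M(\gamma(c')-\gamma(c))^2\le 4/k$.
\end{proof}

\subsection{Progress measure}

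At a given moment, let $\psi$ be the joint state of the algorithm and the input register under $\mathcal D_0$, and let $\psi^f$ be the state under $\mathcal D_f$. Put
\[ \Gamma_f=C^*\alpha_fC,\qquad \Phi=\sum_{f\in\Links}\langle\psi^f,\Gamma_f\psi\rangle . \]
The operator $\Gamma_f$ acts only on the input register, and $\nrm{\Gamma_f}\le1$. Therefore, operations between queries do not change $\Phi$. We also write $\Psi=\bigoplus_f\psi^f$, regarding $f$ as an additional register. Then $\nrm\Psi^2=M$.

At the cost of a factor $2$, we may assume that the algorithm alternates between link queries and port queries. We use queries in phase form. A basis state of the query register then specifies a position and a parity of the bits of the answer, and the query multiplies by $-1$ if this parity is odd. The next two subsections prove the following bounds.

\begin{lemma}\label{lem:link}
A link query changes $\Phi$ by at most $5\sqrt{\varepsilon M}$.
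\end{lemma}

\begin{lemma}\label{lem:port}
A port query changes $\Phi$ by at most $2\pi\sqrt{3\varepsilon M\Lambda}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Initially $\psi^f=\psi$, and $C\psi$ is supported on the empty record, where $\alpha_f=1$. So $\Phi=M$. At the end, let $\Pi_{\rm acc}$ be the projector onto acceptance. It commutes with $\Gamma_f$, so
\[ |\langle\psi^f,\Gamma_f\psi\rangle|\le\nrm{\Pi_{\rm acc}\psi}+\nrm{(I-\Pi_{\rm acc})\psi^f}\le\frac23 . \]
Hence $\Phi$ changes by at least $M/3$ in total. By Lemmas \ref{lem:link}, \ref{lem:port} and \ref{lem:good}, one query changes it by $O(\sqrt{M\log k/k})$. The number of queries is thus $\Omega(\sqrt{Mk/\log k})$.
\end{proof}

\subsection{Link queries}

\begin{proof}[Proof of Lemma \ref{lem:link}]
Let $O$ and $O^f$ be the query operators under $\mathcal D_0$ and $\mathcal D_f$. The change of $\Phi$ is $\sum_f\langle O^f\psi^f,(\Gamma_fO-O^f\Gamma_f)\psi\rangle$. By the Cauchy--Schwarz inequality, it suffices to show that, for every vector $\phi$,
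\begin{equation}\label{eq:linkgoal}
\sum_f\nrm{(\Gamma_fO-O^f\Gamma_f)\phi}^2\le25\varepsilon\nrm\phi^2 .
\end{equation}
All these operators preserve the basis states of the query register, so we fix one such state. It specifies a link $e$, a function $\chi:\Hubs\to\{\pm1\}$ and a bit $\sigma$. Then $O$ is multiplication by $\chi(\nu_e)(-1)^{\sigma(h(u_e)+h(\nu_e))}$, and $O^f=(-1)^{\sigma\ind{f=e}}O$.

We compare $\Gamma_f$ with an operator that always treats $e$ as present. Let $C_{-e}$ apply $C_{e'}$ to every link $e'\ne e$, and let $\hat\alpha_f$ be the restriction of $\alpha_f$ to the subspace in which the register of $e$ lies in $\X_e$. Put $\hat\Gamma_f=C_{-e}^*\hat\alpha_fC_{-e}$.

{\bf The operators $\Gamma_f$ and $\hat\Gamma_f$ are close.} We have $\Gamma_f-\hat\Gamma_f=C_{-e}^*(C_e^*\alpha_fC_e-\hat\alpha_f)C_{-e}$. The middle operator is block diagonal with respect to $c_{-e}$, and within a block it acts only on $\X_e$. Fix a block, and let $c$ be its record with $e$ absent. Write $R=\ket g\bra g$ and $D_f=\hat\alpha_f-\alpha_f(c)I$. On this block,
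\[ C_e^*\alpha_fC_e-\hat\alpha_f=\alpha_f(c)R+(I-R)\hat\alpha_f(I-R)-\hat\alpha_f=-RD_f-(I-R)D_fR . \]
Since $D_f$ is Hermitian, this operator has norm at most $2\nrm{D_f\ket g}$. The vector $\ket g$ is the uniform superposition of the loose states, so Lemma \ref{lem:alpha}(a) gives
\[ \sum_f\nrm{D_f\ket g}^2=\frac1m\sum_v\nrm{\alpha(c[e\circ v])-\alpha(c)}^2\le\varepsilon . \]
Summing over the blocks, we obtain
\begin{equation}\label{eq:close}
\sum_f\nrm{(\Gamma_f-\hat\Gamma_f)\phi}^2\le4\varepsilon\nrm\phi^2 .
\end{equation}

{\bf The operator $\hat\Gamma_f$ nearly converts $O$ into $O^f$.} The query acts only on $\nu_e$ and $h$. So it commutes with $C_{-e}$ and $C_{-e}^*$, and it preserves each loose and each pinned state of $e$. If $\sigma=0$, it follows that $\hat\Gamma_fO=O^f\hat\Gamma_f$. If $\sigma=1$, then $O$ maps the subspace of a record $c$ with $e$ present onto that of the record $c'$ from Lemma \ref{lem:beta}(d). Therefore
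\[ \hat\alpha_fO-O^f\hat\alpha_f=O\sum_{c:\ e\text{ present}}\big(\alpha_f(c')-(-1)^{\ind{f=e}}\alpha_f(c)\big)\Pi_c . \]
By Lemma \ref{lem:alpha}(c), in both cases
\begin{equation}\label{eq:convert}
\sum_f\nrm{(\hat\Gamma_fO-O^f\hat\Gamma_f)\phi}^2\le\varepsilon\nrm\phi^2 .
\end{equation}

Finally,
\[ \Gamma_fO-O^f\Gamma_f=(\Gamma_f-\hat\Gamma_f)O+(\hat\Gamma_fO-O^f\hat\Gamma_f)-O^f(\Gamma_f-\hat\Gamma_f). \]
Now \eqref{eq:close}, \eqref{eq:convert} and the triangle inequality give \eqref{eq:linkgoal}.
\end{proof}

\subsection{Port queries}

A port query touches all links at once. We treat it as an evolution generated by a sum of terms, each of which touches one link. Fix $(v,i)$, and let $P_e$ be the projector onto $\ket v\ket i$ in $\X_e$. Put
\[ \Delta_e(c)=\nrm{\alpha(c)-\alpha(c[e\bullet v])},\qquad
\mathcal E(\phi,\phi')=\sum_{e}\sum_c\Delta_e(c)\,\nrm{\Pi_cC\phi}\,\nrm{\Pi_cCP_e\phi'} . \]
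Here $\phi$ and $\phi'$ may involve arbitrary registers besides the input register.

\begin{lemma}\label{lem:form}
$\mathcal E(\phi,\phi')^2\le3\varepsilon\nrm\phi^2\sum_e\nrm{P_e\phi'}^2$.
\end{lemma}

\begin{proof}
The vector $CP_e\phi'$ is a tensor product whose factor in the register of $e$ is the unit vector
\[ C_e\ket v\ket i=\ket v\ket i+M^{-1/2}\big(\ket\bot-\ket g\big). \]
Let $\omega(c_e)$ be the squared norm of the component of this unit vector in the state $c_e$. Then
\[ \nrm{\Pi_cCP_e\phi'}^2=\omega(c_e)\rho_e(c_{-e}), \]
where $\rho_e\ge0$ and $\sum_{c_{-e}}\rho_e(c_{-e})=\nrm{P_e\phi'}^2$.

If $e$ is pinned at $v$, then $\Delta_e(c)=0$. If $e$ is pinned elsewhere, then $\omega(c_e)=0$. So we can omit these terms. For the other states we have $\omega\le\kappa\lambda$, with the following values:
\[ \renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
c_e & \omega & \kappa & \lambda\\ \hline
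\text{absent} & 1/M & 1 & 1/M\\
\text{loose at }v'\ne v & 1/(mM) & 1/m & 1/M\\
\text{loose at }v & \big(k^{-1/2}-(mM)^{-1/2}\big)^2 & 1 & 1/k
\end{array} \]
By the Cauchy--Schwarz inequality over the remaining pairs $(e,c)$,
\[ \mathcal E(\phi,\phi')^2\le\Big(\sum_c\nrm{\Pi_cC\phi}^2\sum_e\lambda(c_e)\Delta_e(c)^2\Big)\Big(\sum_e\sum_c\kappa(c_e)\rho_e(c_{-e})\Big). \]
The first factor is at most $\varepsilon\nrm\phi^2$ by Lemma \ref{lem:alpha}(b). The values of $\kappa$ over the states of one link sum to at most $3$, so the second factor is at most $3\sum_e\nrm{P_e\phi'}^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:port}]
A basis state $\tau$ of the query register specifies $(v,i)$ and a set $Z\subseteq\Links$. Let $\psi_\tau$, $\psi^f_\tau$ and $\Psi_\tau$ be the corresponding unnormalized components. On them, the query multiplies by $(-1)^{|Z\cap B(v,i)|}$, under all the distributions. This is the operator $\exp(\mathrm i\theta\sum_{e\in Z}P_e)$ at $\theta=\pi$. We let $\theta$ grow from $0$ to $\pi$. The contribution $\Phi_\tau$ of $\tau$ to $\Phi$ satisfies
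\[ \frac{d\Phi_\tau}{d\theta}=\mathrm i\sum_{e\in Z}\sum_f\big\langle\psi^f_\tau,(\Gamma_fP_e-P_e\Gamma_f)\psi_\tau\big\rangle , \]
where the states are taken at time $\theta$.

The function $A(c)=\alpha_f(c[e\bullet v])$ does not depend on $c_e$. Hence $C^*AC$ acts trivially on $\X_e$ and commutes with $P_e$. In the commutator we can therefore replace $\Gamma_f$ by $C^*D_{e,f}C$, where $D_{e,f}(c)=\alpha_f(c)-\alpha_f(c[e\bullet v])$. This gives
\[ \left|\frac{d\Phi_\tau}{d\theta}\right|\le\sum_{e,f,c}|D_{e,f}(c)|\Big(\nrm{\Pi_cC\psi^f_\tau}\,\nrm{\Pi_cCP_e\psi_\tau}+\nrm{\Pi_cCP_e\psi^f_\tau}\,\nrm{\Pi_cC\psi_\tau}\Big). \]
We have $\sum_fD_{e,f}(c)^2=\Delta_e(c)^2$. By the Cauchy--Schwarz inequality over $f$, the right-hand side is at most $\mathcal E(\Psi_\tau,\psi_\tau)+\mathcal E(\psi_\tau,\Psi_\tau)$.

The operator $\sum_eP_e$ is multiplication by $|B(v,i)|$, which is at most $\max_{v',i'}|B(v',i')|$ for every $\tau$. The input register is only ever used as a control, so measuring $\nu$ and $\xi$ gives the uniform distribution at all times. Thus, with $P_e$ defined by the pair $(v,i)$ of $\tau$,
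\[ \sum_\tau\sum_e\nrm{P_e\psi_\tau}^2\le\Lambda,\qquad\sum_\tau\sum_e\nrm{P_e\Psi_\tau}^2\le M\Lambda . \]
Also $\sum_\tau\nrm{\psi_\tau}^2=1$ and $\sum_\tau\nrm{\Psi_\tau}^2=M$. Lemma \ref{lem:form} and the Cauchy--Schwarz inequality over $\tau$ now give $|d\Phi/d\theta|\le2\sqrt{3\varepsilon M\Lambda}$. Integrating over $\theta$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We use only neighbor queries, so an input is a string $x$ with positions $p=(u,j)$, $j\in[d]$. Let $V_x$ and $E_x$ be the vertex set and the edge set of its graph. An edge is an unordered pair of labels.

We work with real vectors $\va=\bigoplus_p\va(p)$ that have one component for each position. Two such vectors $\va,\vb$ are \emph{compatible} with $(x,x')$ if $\langle\va(p),\vb(p)\rangle=0$ whenever $x(p)=x'(p)$. We need two standard facts about the entrywise product of $\Gamma$ with a matrix of inner products $A[x,x']=\langle\va_x,\vb_{x'}\rangle$. Let $\zeta=\max_x\nrm{\va_x}\cdot\max_{x'}\nrm{\vb_{x'}}$. Then
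\begin{equation}\label{eq:schur}
\nrm{\Gamma\circ A}\le\zeta\nrm\Gamma,\qquad\text{and}\qquad
\nrm{\Gamma\circ A}\le\zeta\max_p\nrm{\Gamma^{(p)}}\ \text{ if all pairs are compatible.}
\end{equation}
Indeed, $\Gamma\circ A=X^*(\bigoplus_p\Gamma\otimes I)X'$, where $X\ket x=\bigoplus_p\ket x\otimes\va_x(p)$ and $X'\ket{x'}=\bigoplus_p\ket{x'}\otimes\vb_{x'}(p)$. In the compatible case, the $p^{\rm th}$ copy of $\Gamma$ can be replaced by $\Gamma^{(p)}$.

\begin{lemma}\label{lem:edge}
There are vectors $\va_x^e$, for $e\in E_x$, and $\vb_{x'}$ that are compatible with $(x,x')$ and satisfy
\[ \langle\va^e_x,\vb_{x'}\rangle=\ind{e\notin E_{x'}},\qquad\nrm{\va^e_x}^2\le8(n+1),\qquad\nrm{\vb_{x'}}^2\le d\,(3|E_{x'}|+1). \]
\end{lemma}

\begin{proof}
Take an orthonormal basis consisting of the labels and one more vector $\ket\star$. For $u\in V_{x'}$, let
\[ \vb_{x'}(u,j)=\ket\star+\sqrt d\,\ket{x'(u,j)}, \]
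where the second term is omitted if $x'(u,j)=\bot$. The other components are zero. Then $\nrm{\vb_{x'}}^2=d|V_{x'}|+2d|E_{x'}|$, and $|V_{x'}|\le|E_{x'}|+1$.

For $\{u,w\}\in E_x$, define $\va^{u,w}$ by
\[ \va^{u,w}(u,j)=\ind{x(u,j)=w}\ket\star-d^{-1/2}\ket w\qquad(j\in[d]), \]
with all other components zero. Since $w$ occurs exactly once in the list of $u$, we have $\nrm{\va^{u,w}}^2=2$. Moreover,
\[ \langle\va^{u,w}(u,j),\vb_{x'}(u,j)\rangle=\ind{u\in V_{x'}}\big(\ind{x(u,j)=w}-\ind{x'(u,j)=w}\big). \]
So the two vectors are compatible, and $\langle\va^{u,w},\vb_{x'}\rangle=\ind{u\in V_{x'}}-\ind{\{u,w\}\in E_{x'}}$.

For $e\in E_x$, choose a shortest path $r=u_0,\dots,u_l$ to an end of $e$, and write $e=\{u_l,u_{l+1}\}$. Let
\[ \va_x^e=\sum_{i=0}^{l}\va^{u_i,u_{i+1}}-\sum_{i=1}^{l}\va^{u_i,u_{i-1}} . \]
The inner product with $\vb_{x'}$ telescopes to $1-\ind{e\in E_{x'}}$. Each of the $l+1\le n+1$ lists involved contributes at most $8$ to the squared norm.
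\end{proof}

\begin{lemma}\label{lem:gap}
For $t\ge1$ and $\eta\in(0,1]$, the cases $T\le t$ and $T\ge(1+\eta)t$ can be distinguished with $O(\sqrt{ntd/\eta})$ queries.
\end{lemma}

\begin{proof}
Let $x$ range over inputs with $|E_x|\ge(1+\eta)t$, and let $x'$ range over inputs with $|E_{x'}|\le t$. Put $\vartheta=|E_x\cap E_{x'}|/|E_x|$ and $s=\lceil2/\eta\rceil$. We express each term of the identity
\begin{equation}\label{eq:one}
1=\vartheta^s+\sum_{j=0}^{s-1}\vartheta^j(1-\vartheta)
\end{equation}
as an inner product.

The number $\vartheta$ is the inner product of $\frac{\sqrt t}{|E_x|}\sum_{e\in E_x}\ket e$ and $\frac1{\sqrt t}\sum_{e\in E_{x'}}\ket e$. So $\vartheta^s$ is the inner product of their $s^{\rm th}$ tensor powers, which have norms at most $(1+\eta)^{-s/2}\le1/2$ and $1$.

Let $\bar\va_x$ be the average of $\va_x^e$ over $e\in E_x$. Then $\langle\bar\va_x,\vb_{x'}\rangle=1-\vartheta$, which handles $j=0$. For $j\ge1$, let
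\begin{align*}
\va_x^{(j)}&=\frac{t^{j/2}}{|E_x|^j}\sum_{e_1,\dots,e_j\in E_x}\ket{e_1,\dots,e_j}\otimes\Big(\bar\va_x-\frac1j\sum_{i=1}^j\va_x^{e_i}\Big),\\
\vb_{x'}^{(j)}&=t^{-j/2}\sum_{e_1,\dots,e_j\in E_{x'}}\ket{e_1,\dots,e_j}\otimes\vb_{x'} .
\end{align*}
These vectors are compatible with $(x,x')$. Only tuples of edges from $E_x\cap E_{x'}$ contribute to their inner product, and for such edges $\langle\va_x^{e_i},\vb_{x'}\rangle=0$. Hence the inner product is $\vartheta^j(1-\vartheta)$. We have $\nrm{\vb^{(j)}_{x'}}^2\le4dt$. For independent uniformly random $e_1,\dots,e_j\in E_x$,
\[ \nrm{\va_x^{(j)}}^2\le\mathbb E\,\Big\lVert\bar\va_x-\frac1j\sum_{i=1}^j\va_x^{e_i}\Big\rVert^2\le\frac{8(n+1)}j , \]
since this is the variance of a mean of $j$ independent samples.

By \eqref{eq:one} and \eqref{eq:schur}, every $\Gamma$ satisfies
\[ \nrm\Gamma\le\frac12\nrm\Gamma+\sqrt{32(n+1)dt}\,\Big(1+\sum_{j=1}^{s-1}j^{-1/2}\Big)\max_p\nrm{\Gamma^{(p)}} . \]
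The sum is $O(\sqrt s)$, so the lemma follows from Theorem \ref{thm:known}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
One query checks whether $T=0$, so assume $T\ge1$. Unless the test of Lemma \ref{lem:gap} errs, the answer ``large'' implies $T>t$ and the answer ``small'' implies $T<(1+\eta)t$.

First, for $j=0,1,\dots$, we run the test with $t=T_0/2^j$ and $\eta=1$, amplified to error $2^{-j}/12$. We stop at the first answer ``large'', or when $t<1$. If we stop at $j=0$, we output ``more than $T_0$ edges''. Otherwise $t<T<4t$ for the last value of $t$. This stage costs $O(\sum_j(j+1)2^{-j/2}\sqrt{nT_0d})=O(\sqrt{nT_0d})$.

Next, we shrink the interval $[\max(1,t),4t]$. If the current interval is $[a,a+L]$, we run the test with thresholds $a+L/3$ and $a+2L/3$, and discard one third of the interval. Here $L/(12t)\le\eta\le1$. Once $L\le\delta t$, we output any point of the interval. The $j^{\rm th}$ test from the end has $L>(3/2)^{j-1}\delta t$, and we amplify it to error $2^{-j}/6$. This stage costs
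\[ O\Big(\sum_{j\ge1}j\,(2/3)^{j/2}\sqrt{nT_0d/\delta}\Big)=O\big(\sqrt{nT_0d/\delta}\big). \]
The total probability of error is at most $1/3$.
\end{proof}

\section{Conclusion}

We have shown that size estimation from unsorted neighbor lists has quantum query complexity $\sqrt{nTd/\delta}$, up to a factor $\log^{3/2}d$, in the range of Theorem \ref{thm:lower}. Without a bound on the degree, a quadratic speedup is impossible even at constant depth. The following questions remain open.
\begin{enumerate}
\item
{\bf The exponent for unrestricted degree.} At constant depth, the complexity lies between $\tilde\Omega(T^{4/7})$ and $O(T)$. A heuristic calculation suggests that using fewer hubs would not improve our bound. An algorithm can learn $h$, up to a global flip, on $k^4$ hubs. It can then test $k$ links at a time by walking $k$ steps and searching for a known hub. This search costs about $\sqrt{m/k^4}$ queries, which drops below $k$ as soon as $m<k^6$. Is $4/7$ the true exponent?
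\item
{\bf The logarithmic factor.} The loss of $\log^{3/2}d$ comes from choosing the ports independently and padding the lists. Can it be removed by carrying out the analysis for random permutations?
\item
{\bf Time and space.} Theorem \ref{thm:upper} bounds only the number of queries, and its proof uses tuples of about $1/\delta$ edges. Can the same bound be reached by a time-efficient algorithm with small memory?
\end{enumerate}

\end{document}
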